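\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsfonts, times, enumerate}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Prob}{{\mathbb{P}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\artanh{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}\medskip}

\title{Long-time accuracy of population dynamics for reconstruction on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the reconstruction problem a value is broadcast down a noisy tree, and one
asks how much the leaves reveal about the root. The law of the posterior at the
root obeys a distributional recursion. Reconstruction thresholds are usually
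estimated by population dynamics, which iterates this recursion on a sample of
size $N$. The standard error bounds for this algorithm grow geometrically with
the number of iterations.

We prove that reweighted population dynamics, with the mean of the population
corrected at each step, stays close to the exact recursion for $e^{cN}$
iterations with high probability. This holds for every finite-alphabet channel
on Poisson trees and hypertrees, at all but countably many values of the mean
degree. No symmetry is assumed and hard constraints are allowed. It also holds
on every Galton--Watson tree of finite mean degree when an arbitrary channel is
mixed with a positive amount of noise, at all but countably many noise levels.
The excluded values are those at which the limiting distribution jumps. For
strictly positive channels on Poisson trees we show that the conclusion fails
at each of them. For the Potts model at positive temperature we also give an
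explicit finite-$N$ bound, which remains valid at the transition.
\end{abstract}

\section{Introduction}

A value placed at the root of a tree and copied noisily along the edges may or
may not remain visible at large depth. Deciding which is the case is the
{\it reconstruction problem}. M\'ezard and Montanari \cite{MM06} identified its
threshold with the dynamical glass transition of the cavity method, which makes
it a basic quantity for random constraint satisfaction and for inference on
sparse graphs. Exact formulas for the threshold are rare. For colorings, for
the Potts model with five or more states, and for many other models, the
accepted values come from one algorithm, {\it population dynamics}
\cite{ATA73, MP01, MM06, ZK07, RSZ19}.

The algorithm represents the law of the posterior at the root by a sample of
size $N$, applies the exact recursion to the sample, and samples again.
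Bhatnagar and Maneva \cite{BM} pointed out that there was no proof that the
sample remains faithful to the true distribution. They replaced it by a
deterministic upper bound, which they called a survey. The difficulty is the
accumulation of errors. One step makes an error of order $N^{-1/2}$, and each
later step may multiply it by a constant. This justifies only $O(\log N)$
iterations, whereas the number of iterations needed diverges at the threshold.

We answer the question of \cite{BM} for the reweighted form of the algorithm,
in which the mean of the population is restored after each step. We consider
two families of models: an arbitrary channel on a Poisson tree or hypertree,
parametrized by the mean degree; and an arbitrary channel mixed with noise on a
Galton--Watson tree of finite mean degree, parametrized by the noise level. Our
main result, Theorem \ref{thm:main}, is that at all but countably many values
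of the parameter, and for any prescribed accuracy, the population follows the
exact recursion for $e^{cN}$ iterations with probability at least $1-e^{-cN}$.
There is no assumption of symmetry, contraction or uniqueness of fixed points.
In the Poisson family the channel may have any pattern of hard constraints, and
the variables may be frozen or partially frozen.

The exceptional values are those at which the limit of the exact recursion is
not left-continuous in the parameter. For positive channels on Poisson trees we
prove that the conclusion fails at every such value, so there the criterion is
exact (Theorem \ref{thm:converse}). The time scale cannot be more than
exponential in general, and without the correction of the mean the algorithm
can fail after $O(\log N)$ iterations (Theorem \ref{thm:uncentered}).

Olvera-Cravioto \cite{OC19} proved convergence of population dynamics in the
Wasserstein metric for a general class of recursions. Lipschitz estimates of
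that kind are uniform in the number of iterations when the recursion is a
contraction. Above the threshold our recursion has at least two fixed points
and is not one. Another line of work follows \cite{BM} in replacing sampling by
a deterministic one-sided approximation. Gu, Roozbehani and Polyanskiy
\cite{GRP20} and Gu \cite{Gu26} do this for symmetric binary models, and the
latter obtains exact thresholds on hypertrees. These works do not analyze the
sampling algorithm. We borrow from them the use of the less-noisy order
\cite{KM77, MP18}, which the recursion is known to preserve \cite{PW17}. Lower
bounds by means of a distribution that the recursion improves were used by Sly
and Zhang \cite{SZ16}.

The idea of our proof is to pay for the sampling error by a small decrease of
the parameter. We measure the error as an additive defect in the less-noisy
order, while decreasing the parameter provides only a multiplicative margin.
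The margin therefore fails for questions about the root on which the leaves
carry little information, and most of the work concerns these. With hard
constraints they include questions asked under arbitrarily extreme priors. We
show that errors reach such questions along chains of logical implications, and
that these chains are subcritical.

Section \ref{sec:recon} defines the models, the recursion and the algorithm.
Section \ref{sec:samples} develops the comparison between a sample and the
distribution it comes from, and proves the main theorem and its converse.
Section \ref{sec:potts} gives explicit bounds for the Potts model.

\section{Reconstruction on trees}
\label{sec:recon}

Fix an alphabet $[q]=\{1,\dots,q\}$ and a strictly positive probability vector
$\pi$ with smallest entry $\pi_*$. The value of the root has law $\pi$. In the
{\em pairwise model} every vertex independently has a random number $D$ of
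children. If the vertex has value $a$, the values of its children are drawn
independently from row $a$ of a stochastic matrix $M$.

To include constraint satisfaction problems we also allow labeled hyperedges.
Fix $r\ge1$ and a finite set $\Omega$. Every vertex now has $D$ hyperedges,
each with $r$ children. If the vertex has value $a$, each hyperedge
independently receives a label $\omega\in\Omega$ and values $b\in[q]^r$ for its
children with probability $M(a;\omega,b)$. The pairwise model is the case
$r=|\Omega|=1$. Hypergraph colorings, NAE-SAT and XORSAT are examples with
$r>1$. We always assume that $\Ex D<\infty$.

The observer sees the first $n$ levels of the tree with their labels, and the
values at level $n$. Following \cite{BM}, the law of the posterior $\eta$ of
the root given an observation is called the {\em residual distribution} of that
observation. We record $\eta$ by the likelihood vector $\ell=\eta/\pi$. Here
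and below, products and quotients of vectors are taken coordinatewise. Residual
distributions are then the elements of the weakly compact set
$$\cP=\big\{\text{laws } \mu \text{ on } \{\ell\in\R_+^q:\pi\cdot\ell=1\}
\text{ with } \Ex_\mu[\ell]=\one\big\}.$$
For $\mu\in\cP$ let $\mu^a(d\ell)=\ell_a\,\mu(d\ell)$. To {\em observe a vertex
through $\mu$} is to receive a sample of $\mu^a$, where $a$ is the value of the
vertex. This observation has residual distribution $\mu$. We write $\iota$ for
the residual distribution of the observation that reveals the value. An
uninformative observation has residual distribution $\delta_\one$.

For a function $\psi$ on $\R_+^q$ that is homogeneous of degree one, write
$\mu[\psi]=\int\psi\,d\mu$. Let $\omega$ be uniform on $\Omega$, let
$\ell^1,\dots,\ell^r$ have law $\mu$, all independent, and put
$$\zeta_a=|\Omega|\sum_{b\in[q]^r}M(a;\omega,b)\prod_{j=1}^r\ell^j_{b_j}.$$
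Then $\Ex\zeta=\one$, and in the pairwise model $\zeta=M\ell$. Suppose that the
children of the root are observed through $\mu$. By Bayes' rule the residual
distribution $F(\mu)$ at the root is given by
\begin{equation}
\label{eq:rec}
F(\mu)[\psi]=\Ex\,\psi(\zeta^1\zeta^2\cdots\zeta^D),
\end{equation}
with independent copies $\zeta^i$ of $\zeta$. In words, the product is
normalized and is weighted by its normalizing constant. This is the recursion
of \cite{MM06, BM}. The residual distribution for depth $n$ is
$\mu_n=F^n(\iota)$. We put $x(\mu)=\Ex_\mu\sum_a(\eta_a-\pi_a)^2$.
{\em Non-reconstruction} means that $x(\mu_n)\to0$.

\begin{definition}
Let $\rho\in\cP$, let $\ell^1,\dots,\ell^N$ be independent with law $\rho$, and
let $\bar\ell$ be their average. The {\em sample} $\hat\rho\in\cP$ is defined by
$$\hat\rho[\psi]=\frac1N\sum_{i=1}^N\psi(\ell^i/\bar\ell).$$
If $\bar\ell$ has a zero coordinate we set $\hat\rho=\delta_\one$.
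{\em Population dynamics} is the Markov chain in which $\nu_0=\iota$ and
$\nu_{t+1}$ is a sample of $F(\nu_t)$.
\end{definition}

To draw a new member, one generates a root and its children from the model. For
a child of value $b$ one picks an old member $i$ with probability proportional
to $\ell^i_b$. One then applies belief propagation to the chosen vectors
$\ell^i/\bar\ell$. Reweighting and stabilizing the mean are devices from the
numerical literature; see \cite{MP01, ZK07} and \cite[Appendix A]{RSZ19} for
implementations.

We consider two families of models, indexed by a parameter $\theta$.
\begin{itemize}
\item[(P)] The kernel $M$ is arbitrary, and $D$ is Poisson with mean
$\theta\in(0,\infty)$.
\item[(N)] The model is pairwise, the law of $D$ is arbitrary, and the channel
is $M_\theta=\theta M+(1-\theta)\Pi$ with $\theta\in(0,1)$. Here $M$ is any
stochastic matrix and every row of $\Pi$ equals $\pi$.
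\end{itemize}
We write $F_\theta$ and $\mu_n(\theta)$ when the parameter varies.

\section{Samples of distributions}
\label{sec:samples}

A survey of $\rho$ is at least as informative as $\rho$. A sample is in general
neither more nor less informative. We will see that it is both, up to a small
additive error.

\subsection{Definitions}

For $p\in\R_+^q$ and $f\in\R^q$ let $\|f\|_p^2=\sum_ap_af_a^2$ and
$$\varphi_{p,f}(\ell)=\frac{(\sum_ap_af_a\ell_a)^2}{\sum_ap_a\ell_a},
\qquad J_\mu(p,f)=\mu[\varphi_{p,f}],$$
with $0/0=0$. The function $\varphi$ is continuous in $(p,f,\ell)$ and convex
in $\ell$. When $\pi\cdot\ell=1$ it satisfies
$0\le\varphi_{p,f}(\ell)\le\sum_ap_af_a^2\ell_a\le\|f\|_p^2/\pi_*$.

If $p$ is a probability vector, $J_\mu(p,f)$ is the second moment of the
posterior mean of $f$ under the prior $p$. So $J$ does not increase when part
of an observation is discarded, and $J_\mu(p,f)\le J_\iota(p,f)=\|f\|_p^2$. For
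fixed $p$ it is a positive semidefinite quadratic form in $f$.

For $\beta\ge0$ we write $\mu\preceq_\beta\nu$ if
$$J_\mu(p,f)\le J_\nu(p,f)+\beta\|f\|_p^2\qquad\text{for all }p,f.$$
We write $\preceq$ for $\preceq_0$. This is the less-noisy order in the form of
\cite{MP18}. Let $\|\mu-\nu\|$ be the least $\beta$ for which
$\mu\preceq_\beta\nu$ and $\nu\preceq_\beta\mu$. By continuity it is enough to
check the inequality for $p>0$. Adding a constant to $f$ does not change
$J_\mu-J_\nu$, so it is also enough to check it for {\em centered} $f$, those
with $p\cdot f=0$. Since $x(\mu)=\sum_aJ_\mu(\pi,\one_a)-\sum_a\pi_a^2$, the
relation $\mu\preceq_\beta\nu$ implies $x(\mu)\le x(\nu)+\beta$.

Let $\cQ_m=\{p:\min_ap_a\ge m\sum_ap_a\}$. We say that $\mu\preceq_\beta\nu$
{\em on $\cQ_m$} if the inequality holds for $p\in\cQ_m$. Erasing an
observation with probability $1-s$ gives $E_s\mu=s\mu+(1-s)\delta_\one$. For
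centered $f$ we have $J_{E_s\mu}(p,f)=sJ_\mu(p,f)$. Finally, a vector $\ell$
{\em excludes} a set $B\subseteq[q]$, written $\ell_B=0$, if $\ell_a=0$ for all
$a\in B$.

\subsection{Properties of the order and of samples}

Let $L=\max(1,r\,\Ex D)$.

\begin{theorem}
\label{thm:replace}
Let $\mu\preceq_\beta\nu$.
\begin{enumerate}
\item Fix a tree of depth $k\ge1$ whose vertices at level $k$ are observed
independently through given elements of $\cP$, and let $v$ be one of them. Let
$J^\mu,J^\nu,J^\iota$ be the values of $J(p,f)$ at the root when $v$ is
observed through $\mu,\nu,\iota$. Then
$J^\mu-J^\nu\le\beta J^\iota\le\beta\|f\|_p^2$.
\item $F(\mu)\preceq_{L\beta}F(\nu)$.
\end{enumerate}
In a pairwise model whose channel has all entries at least $m$, both
conclusions hold for all $p$ as soon as $\mu\preceq_\beta\nu$ on $\cQ_m$.
\end{theorem}

\begin{proof}
Iterate \eqref{eq:rec} and condition on the labels and on the vectors of the
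other vertices at level $k$. The vector at the root is then $A\ell$, where
$\ell$ is the vector of $v$ and $A$ is a nonnegative matrix. We have
$\varphi_{p,f}(A\ell)=\varphi_{p',f'}(\ell)$ with $p'=A^Tp$ and
$f'=A^T(pf)/p'$. Therefore
$$J^\mu-J^\nu=\Ex[J_\mu(p',f')-J_\nu(p',f')]\le\beta\,\Ex J_\iota(p',f')
=\beta J^\iota.$$
For the second part, replace $\mu$ by $\nu$ at one child at a time and average
over $D$. In the pairwise model the last factor of $A$ is the channel, so
$p'\in\cQ_m$.
\end{proof}

Erasures can be traded for a change of the parameter. In both families, for
$0<s\le1$,
\begin{equation}
\label{eq:slack}
F_{s^r\theta}(\mu)\preceq F_\theta(E_s\mu)\preceq F_\theta(\mu).
\end{equation}
The second relation holds because $E_s\mu\preceq\mu$. In (P) the first follows
by discarding every hyperedge with an erased child. In (N) it follows from the
convexity of $\varphi$, since $M_{s\theta}\ell=sM_\theta\ell+(1-s)M_\theta\one$.

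We also need a bound for small relative changes. If
$|\ell'_a-\ell_a|\le\delta\ell_a$ for all $a$, and $\delta\le1/2$, then
\begin{equation}
\label{eq:relative}
|\varphi_{p,f}(\ell')-\varphi_{p,f}(\ell)|\le7\delta\sum_ap_af_a^2\ell_a.
\end{equation}
To see this, let $P,U,Q$ be the sums of $p_a\ell_a$, $p_af_a\ell_a$ and
$p_af_a^2\ell_a$. By Cauchy--Schwarz, $|U|\le\sqrt{PQ}$ and
$|U'-U|\le\delta\sqrt{PQ}$. Also $|P'-P|\le\delta P$. So the left side is at
most $\delta(3+\delta)Q/(1-\delta)$.

\begin{theorem}
\label{thm:limits}
\begin{enumerate}
\item The values $J_\mu(p,f)$ with $p>0$ determine $\mu$.
\item If $\mu\preceq_\beta\nu$, then $\mu^b(\ell_B=0)\le\nu^b(\ell_B=0)+\beta$
for all $b$ and $B$.
\item If $\rho_n\to\rho$ weakly in $\cP$ and
$\rho_n(\ell_a=0)\to\rho(\ell_a=0)$ for every $a$, then $\|\rho_n-\rho\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $J_\mu(p,\pi/p)=\Ex_\mu[1/(p\cdot\ell)]$, and the derivatives of this
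function at $p=\pi$ give all moments of $\mu$. This proves the first part.

In the second part both probabilities vanish if $b\in B$. Otherwise take
$p=\one_B+\tau\one_b$ and $f=\tau^{-1/2}\one_b$. Then $\|f\|_p=1$, and
$\varphi_{p,f}(\ell)$ tends to $\ell_b\,\mathbb{I}[\ell_B=0]$ as $\tau\to0$.

For the third part, couple $\ell^n\sim\rho_n$ and $\ell\sim\rho$ so that
$\ell^n\to\ell$ almost surely. Then $\Prob(\ell^n_a=0<\ell_a)\to0$, and by the
hypothesis also $\Prob(\ell_a=0<\ell^n_a)\to0$. So for each $\delta>0$, with
probability tending to one, $|\ell^n_a-\ell_a|\le\delta\ell_a$ for all $a$. Use
\eqref{eq:relative} on this event and $\varphi\le\|f\|_p^2/\pi_*$ off it.
\end{proof}

By the first part and compactness, distributions that are close in $\|\cdot\|$
are also close in Wasserstein distance.

\begin{corollary}
\label{cor:limit}
The sequence $\mu_n$ is decreasing for $\preceq$ and converges in norm to a
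fixed point $\mu_\infty$ of $F$. In both families $\mu_\infty(\theta)$ is
increasing in $\theta$, and is continuous in norm outside a countable set.
\end{corollary}

\begin{proof}
Since $\mu_1\preceq\iota$, Theorem \ref{thm:replace} shows that the sequence
decreases. All its weak limit points then have the same $J$, so it converges
weakly to some $\mu_\infty\preceq\mu_n$. As $\mu=\sum_b\pi_b\mu^b$, Theorem
\ref{thm:limits}(2) gives $\mu_n(\ell_a=0)\ge\mu_\infty(\ell_a=0)$. The set
$\{\ell_a=0\}$ is closed, so these probabilities converge. Theorem
\ref{thm:limits}(3) gives convergence in norm, and $\mu_\infty$ is fixed
because $F$ is Lipschitz.

Monotonicity in $\theta$ follows from \eqref{eq:slack}. Consider the countably
many monotone functions $\mu_\infty(\theta)(\ell_a=0)$ and
$J_{\mu_\infty(\theta)}(p,f)$, with $p,f$ rational. Outside a countable set
they are all continuous, and there parts 1 and 3 of Theorem \ref{thm:limits}
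give continuity in norm.
\end{proof}

\begin{definition}
The parameter $\theta$ is {\em regular} if
$\|\mu_\infty(\theta')-\mu_\infty(\theta)\|\to0$ as $\theta'\uparrow\theta$.
\end{definition}

Thus all but countably many parameters are regular. So is every parameter at
which non-reconstruction holds. Next we bound the error of a single sampling
step.

\begin{theorem}
\label{thm:sample}
There are absolute constants $C,c>0$ such that for all $\rho\in\cP$,
$0<\varepsilon\le1$ and $N\ge Cq^2/(\pi_*\varepsilon)^2$,
$$\Prob(\|\hat\rho-\rho\|>\varepsilon)\le(2q+1)\exp(-c\,\pi_*^2\varepsilon^2N).$$
\end{theorem}

\begin{proof}
The functions $\varphi_{p,f}$ with $p>0$ and $\|f\|_p=1$ take values in
$[0,1/\pi_*]$. Their subgraphs are the sets
$\{(\ell,y):(pf\cdot\ell)^2-y\,(p\cdot\ell)>0\}$. These are positivity sets of
functions in a vector space of dimension at most $2q^2$, so their VC dimension
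is at most $2q^2$. For $[0,1]$-valued functions whose subgraphs have VC
dimension $h$, the expected supremum of the deviations of empirical means is
$O(\sqrt{h/N})$ \cite[Theorems 2.6.7 and 2.14.1]{VW96}. By this bound, the
bounded differences inequality and Hoeffding's inequality, outside an event of
the stated probability,
$$\sup_{\|f\|_p=1}\Big|\frac1N\sum_i\varphi_{p,f}(\ell^i)-J_\rho(p,f)\Big|
\le\frac\varepsilon2\qquad\text{and}\qquad
\max_a|\bar\ell_a-1|\le\frac\varepsilon{40}.$$
By \eqref{eq:relative}, dividing every $\ell^i$ by $\bar\ell$ then changes each
empirical mean by at most $\varepsilon/2$.
\end{proof}

Finally we describe when $J$ is bounded below for priors that are not extreme.
Let $V(\mu)=\{u\in\R^q:u\cdot\ell=0\ \ \mu\text{-a.s.}\}$. This is the kernel
of the form $u\mapsto J_\mu(\pi,u/\pi)$. So $V(\mu')\supseteq V(\mu)$ when
$\mu'\preceq\mu$, with equality if $\mu'$ is also close enough to $\mu$.

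\begin{claim}
\label{cl:interior}
Let $\mu\in\cP$ and $m>0$. For $p>0$, every $f$ can be written as $g+w$ with
$g\in V(\mu)^\perp$, $pw\in V(\mu)$ and $\|f\|_p^2=\|g\|_p^2+\|w\|_p^2$. There
is $c_0>0$ such that $J_\mu(p,g)\ge c_0\|g\|_p^2$ for all $p\in\cQ_m$ and
$g\in V(\mu)^\perp$.
\end{claim}

\begin{proof}
The subspaces $V(\mu)^\perp$ and $\{w:pw\in V(\mu)\}$ are orthogonal
complements for $\|\cdot\|_p$. The second is the kernel of $J_\mu(p,\cdot)$. So
$J_\mu$ is positive on the compact set of pairs $(p,g)$ in which $p\in\cQ_m$ is
a probability vector, $g\in V(\mu)^\perp$ and $\|g\|_p=1$.
\end{proof}

\subsection{Hard constraints}

If the channel has zeros, the priors $p'$ in the proof of Theorem
\ref{thm:replace} can be arbitrarily extreme, and Claim \ref{cl:interior} is
not enough. In this subsection we find a substitute for it in the family (P).

For $\mu\in\cP$, put $a$ and $b$ in the same {\em class} if $\ell_a=\ell_b$
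almost surely, that is, if $J_\mu(\one_a+\one_b,\one_a-\one_b)=0$. Let
$$S(b)=\{a:\mu^b(\ell_a=0)=0\}$$
be the set of values that are never excluded when the true value is $b$. It
contains the class $H$ of $b$ and depends only on $H$, so we also write $S(H)$.
The classes and the sets $S$ are determined by the vanishing of finitely many
nonnegative quantities, which are monotone for $\preceq$ and continuous in
norm. Hence they are the same for every $\mu'\preceq\mu$ that is close enough
to $\mu$. We write $p(B)=\sum_{a\in B}p_a$.

\begin{theorem}
\label{thm:span}
Let $\mu$ be a fixed point of $F_\theta$ in the family (P). There is $c_1>0$
such that for all $p>0$, all $f$ and every class $H$,
$$J_\mu(p,f)\ge c_1\,\frac{(\sum_{a\in H}p_af_a)^2}{p(S(H))}.$$
\end{theorem}

\begin{proof}
Write $S=S(H)$ and $Q(u)=\Ex_\mu[(u\cdot\ell)^2;\ \supp\ell\subseteq S]$. On
this event $p\cdot\ell\le p(S)/\pi_*$, so $J_\mu(p,f)\ge\pi_*Q(pf)/p(S)$. It
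therefore suffices to show that $Q(u)=0$ implies $\sum_{a\in H}u_a=0$.

Since $\mu=F_\theta(\mu)$, making $n\ge1$ independent observations through
$\mu$ gives the residual distribution $F_{n\theta}(\mu)$. It is absolutely
continuous with respect to $F_\theta(\mu)=\mu$, because Poisson laws are
mutually absolutely continuous. So if $Q(u)=0$, then almost every product of
independent $\mu$-distributed vectors that is supported in $S$ is orthogonal
to $u$.

For each $a\notin S$, with positive $\mu$-probability $\ell_a=0$ and $\ell$ is
positive on $H$. Multiply one such vector for each $a\notin S$. The product
$\xi$ is supported in $S$, and is a positive constant on $H$. By Fubini's
theorem and continuity we can choose $\xi$ so that
$$u\cdot(\xi\,\ell^1\cdots\ell^j)=0
\qquad\text{for all } j\ge0 \text{ and all } \ell^1,\dots,\ell^j\in\supp\mu.$$
(If $S=[q]$, then $\xi=\one$, and the case $j=0$ follows from
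$\Ex_\mu\ell=\one$.) The products $\ell^1\cdots\ell^j$ span an algebra that
contains $\one$ and separates the classes. It therefore contains $\one_H$.
Hence $u\cdot(\xi\one_H)=0$, as required.
\end{proof}

For the rest of this subsection let $\mu=\mu_\infty(\theta)$. Construct a tree
of depth $k$ with a marked path as follows. Give the root one hyperedge in
addition to its Poisson ones, and mark one of the $r$ children of this
hyperedge uniformly. Repeat at the marked child, down to level $k$. All other
vertices have their usual descendants. Reveal the value of the marked vertex at
level $k$, and observe the other vertices at that level through $\mu$. The
marked path is known to the observer. Let $\Sigma_k$ be the residual
distribution of this observation.

By the Mecke formula for the Poisson law, the expectation of a sum over the
level-$k$ vertices of the ordinary tree is $(r\theta)^k$ times the expectation
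of the summand at the marked vertex. The next theorem thus bounds the number of
distant vertices that, if revealed, would exclude a value that $\mu$ never
excludes.

\begin{theorem}
\label{thm:chains}
Let $h_k=\max\{\Sigma_k^b(\ell_a=0):b\in[q],\ a\in S(b)\}$. Then
$(sr\theta)^kh_k\to0$ for every $0<s<1$.
\end{theorem}

\begin{proof}
Call a pair $(b,B)$ {\em forbidden} if $b\notin B$ and $\mu^b(\ell_B=0)=0$. The
true value is never excluded, so it suffices to bound $\Sigma_k^b(\ell_B=0)$
for forbidden pairs.

The vector at the root is proportional to $A\ell'$, where $\ell'$ is the vector
of the marked child. The nonnegative matrix $A$ is determined by the labels at
the first level, the position of the mark, and the vectors of the other
children of the root. These children are observed through $\mu$, because
$F(\mu)=\mu$. The vector $A\ell'$ excludes $B$ if and only if $\ell'$ excludes
$$B_A=\{a':A(a,a')>0\text{ for some }a\in B\}.$$
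Write $\Prob_b$ for the law when the root has value $b$, and put
$$W(b,B;b',B')=r\theta\;\Prob_b(\text{the marked child has value }b',\ B_A=B').$$
Suppose that $(b,B)$ is forbidden and $W(b,B;b',B')>0$. Then
$\mu^{b'}(\ell_{B'}=0)=0$. Otherwise a root with $D+1$ hyperedges, with all
children observed through $\mu$, would exclude $B$ with positive probability.
By absolute continuity so would a root with $D$ hyperedges, which is
impossible. So either $b'\in B'$, and then $B'$ is never excluded, or $(b',B')$
is forbidden. Regarding $W$ as a matrix indexed by forbidden pairs, we get by
induction
$$(r\theta)^k\,\Sigma_k^b(\ell_B=0)=(W^k\one)(b,B).$$

We bound the growth of $W^k$ using the maximality of $\mu$. Let
$\rho_0=(1-\kappa)\mu+\kappa\iota$ and $\rho_n=F^n(\rho_0)$. Then
$\mu\preceq\rho_n\preceq\mu_n$, so
$\|\rho_n-\mu\|\le\min(L^n\kappa,\|\mu_n-\mu\|)$. Hence
$\sup_n\|\rho_n-\mu\|\to0$ as $\kappa\to0$. For forbidden pairs let
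$y_n(b,B)=\rho_n^b(\ell_B=0)$, so that $y_0=\kappa\one$.

Observe the children of the root through $\rho_n$. Call a child of value $b'$
{\em rare} if its vector excludes some $B'$ with $(b',B')$ forbidden. Now
$y_{n+1}(b,B)$ is at least the probability that $B$ is excluded and exactly one
child is rare. By the Mecke formula this is at least
$\sum_{(b',B')}W_n(b,B;b',B')\,y_n(b',B')$. Here $W_n$ is defined like $W$,
except that the unmarked children are observed through $\rho_n$ and none of
them may be rare.

The event defining $W_n$ depends on the vectors of the unmarked children only
through their supports. By Theorem \ref{thm:limits}(2) and
inclusion--exclusion, the law of the support under $\rho_n^a$ is within
$O(\|\rho_n-\mu\|)$ of its law under $\mu^a$. Under $\mu$ no child is rare. So
$W_n\to W$ as $\kappa\to0$, uniformly in $n$. These matrices are finite, so for
some $\kappa>0$ we have $W_n\ge\sqrt s\,W$ for all $n$. Then
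$\one\ge y_k\ge\kappa s^{k/2}W^k\one$, and $s^kW^k\one\to0$.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
Let $0<s<1$. Let $\mu'$ be a fixed point of some $F_{\theta'}$ in the family
(P), with the same classes and the same sets $S$ as $\mu$. There are $k\ge1$
and $c_0>0$ with the following property. If $p>0$, $g$ is constant on classes
and $\|g\|_p=1$, then
$$J_{\mu'}(p,g)\ge c_0\qquad\text{or}\qquad
(sr\theta)^kJ_{\Sigma_k}(p,g)\le\tfrac14.$$
\end{corollary}

\begin{proof}
Suppose that $J_{\mu'}(p,g)<c_0$, and let $\tau>0$. Call a class $H$ light if
$p(H)\le\tau p(S(H))$. Write $g=g_1+g_2$, where $g_2$ is the restriction of $g$
to the light classes. Theorem \ref{thm:span}, applied to $\mu'$, gives
$\|g_1\|_p^2\le qc_0/(c_1\tau)$.

For $b$ in a light class there is $a(b)\in S(b)$ with $p_b\le q\tau p_{a(b)}$.
Summing over such $b$,
$$\varphi_{p,g_2}(\ell)\le q\sum_bp_bg_b^2\,\ell_b\,\frac{p_b\ell_b}{p\cdot\ell}
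\le q\sum_bp_bg_b^2\,\ell_b\min\Big(1,\frac{q\tau\ell_b}{\ell_{a(b)}}\Big).$$
So $J_{\Sigma_k}(p,g_2)\le q\,h_k(\tau)$, where $h_k(\tau)$ is the maximum over
$b$ and $a\in S(b)$ of the $\Sigma_k^b$-expectation of
$\min(1,q\tau\ell_b/\ell_a)$. By dominated convergence $h_k(\tau)\to h_k$ as
$\tau\to0$. Altogether
$$(sr\theta)^kJ_{\Sigma_k}(p,g)\le
2q\,(sr\theta)^k\Big(h_k(\tau)+\frac{c_0}{c_1\tau}\Big).$$
Choose $k$ by Theorem \ref{thm:chains}, then $\tau$, then $c_0$, so that the
right side is at most $1/4$. None of these choices depends on $p$ or $g$.
\end{proof}

\subsection{Using samples to compute the residual distribution}

An {\em $\varepsilon$-orbit} of $F$ is a sequence $(\nu_t)$ in $\cP$ with
$\nu_0=\iota$ and $\|\nu_{t+1}-F(\nu_t)\|\le\varepsilon$ for all $t$. The
errors may be chosen by an adversary.

\begin{theorem}
\label{thm:stable}
In either family, $\theta$ is regular if and only if for every $\gamma>0$ there
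is $\varepsilon>0$ such that every $\varepsilon$-orbit of $F_\theta$ satisfies
$\|\nu_t-\mu_t(\theta)\|\le\gamma$ for all $t\ge0$.
\end{theorem}

\begin{proof}
As $\theta'\uparrow\theta$ we have $\|F_{\theta'}(\nu)-F_\theta(\nu)\|\to0$
uniformly in $\nu$. In (P) this follows by coupling the degrees. In (N) it
follows by applying \eqref{eq:relative} to one factor of \eqref{eq:rec} at a
time. So $(\mu_t(\theta'))$ is an $\varepsilon$-orbit of $F_\theta$ for
$\theta'$ close to $\theta$, and the stated property implies regularity.

Now let $\theta$ be regular, and write $F=F_\theta$ and
$\mu=\mu_\infty(\theta)$. Fix $s<1$ so close to $1$ that
$\mu'=\mu_\infty(s^{r+1}\theta)$ satisfies $\|\mu-\mu'\|\le\gamma/4$ and has
the same space $V$, the same classes and the same sets $S$ as $\mu$. Let
$G=F_{s\theta}$. By \eqref{eq:slack}, $G(E_s\mu')\succeq\mu'\succeq E_s\mu'$,
and so
\begin{equation}
\label{eq:sub}
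G^j(E_s\mu')\succeq\mu'\qquad\text{for all }j\ge1.
\end{equation}

{\em Splitting of test functions.} In (N) let $\cQ=\cQ_m$ with
$m=(1-\theta)\pi_*$, and let $k=1$. Take $c_0$ and the splitting $f=g+w$ from
Claim \ref{cl:interior}, applied to $\mu'$. In (P) let $\cQ$ be the set of all
$p$, and take $k$ and $c_0$ from Corollary \ref{cor:dichotomy}. Let $g$ be the
$p$-average of $f$ on each class, and let $w=f-g$.

In both cases $g$ and $w$ are orthogonal for $\|\cdot\|_p$, and
$pw\in V(\mu)=V(\mu')$. In particular $w$ is centered. For positive $p\in\cQ$,
every $g$ that arises in this way and has $\|g\|_p=1$ satisfies one of the
following:
\begin{enumerate}[(i)]
\item $J_{\mu'}(p,g)\ge c_0$;
\item the family is (P), and $(sr\theta)^kJ_{\Sigma_k}(p,g)\le1/4$.
\end{enumerate}

{\em Choice of constants.} Choose $\beta>0$, and then $\alpha>0$, such that
$$2L^k\beta\le\min\{\gamma/4,\ (1-\sqrt s)c_0\},\qquad
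\alpha\le(1-\sqrt s)\beta/8.$$
In (P) require also that $\alpha\,\Ex Z^2\le1/8$, where $Z$ is the size of
level $k$ of the tree with parameter $s\theta$. Choose $K$ with
$\|\mu_K-\mu\|\le\alpha/2$, and $\varepsilon$ with
$(K+k)L^{K+k}\varepsilon\le\alpha/2$. By Theorem \ref{thm:replace}, every
$\varepsilon$-orbit satisfies
\begin{equation}
\label{eq:short}
\|\nu_{t+j}-F^j(\nu_t)\|\le\alpha/2\qquad\text{for all }t\ge0,\ j\le K+k.
\end{equation}
This proves the theorem for times up to $K+k$.

{\em The upper bound.} For $t\ge K$ we have
$F^K(\nu_{t-K})\preceq F^K(\iota)=\mu_K$. So \eqref{eq:short} gives
\begin{equation}
\label{eq:upper}
\nu_t\preceq_\alpha\mu\qquad\text{for all }t\ge K.
\end{equation}

{\em The lower bound.} We prove by induction that for all $t\ge K$,
\begin{equation}
\label{eq:lower}
E_s\mu'\preceq_\beta\nu_t\quad\text{on }\cQ.
\end{equation}
For $K\le t<K+k$ this holds because $E_s\mu'\preceq\mu_t\preceq_\alpha\nu_t$.
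Assume it for some $t\ge K$, and write $\nu=\nu_{t+k}$. By \eqref{eq:sub},
Theorem \ref{thm:replace}, \eqref{eq:slack} and \eqref{eq:short},
\begin{equation}
\label{eq:chain}
\mu'\preceq G^k(E_s\mu')\preceq_{L^k\beta}G^k(\nu_t)\preceq F^k(\nu_t)
\preceq_\alpha\nu.
\end{equation}
These relations hold for all $p$. The defect has grown to at most $2L^k\beta$,
but the factor $s$ has been regained.

Let $p\in\cQ$ be positive, and let $g$ be as above, with $\|g\|_p=1$. We claim
that
\begin{equation}
\label{eq:g}
J_\nu(p,g)\ge\sqrt s\,J_{\mu'}(p,g)-\beta/2.
\end{equation}
In case (i) this follows from \eqref{eq:chain}, since
$2L^k\beta\le(1-\sqrt s)J_{\mu'}(p,g)$.

In case (ii) we improve the second step of \eqref{eq:chain}. In the tree of
depth $k$ with parameter $s\theta$, replace $E_s\mu'$ by $\nu_t$ at one vertex
$v$ of level $k$ at a time. By Theorem \ref{thm:replace}(1), the loss at $v$ is
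at most $\beta$ times the value of $J(p,g)$ when $v$ is revealed. The other
vertices are observed through $E_s\mu'\preceq\mu$ or through
$\nu_t\preceq_\alpha\mu$. So this value is at most $J_v+\alpha Z$, where $J_v$
is the value when $v$ is revealed and all the others are observed through
$\mu$. The marked tree with parameter $s\theta$ is obtained from the one with
parameter $\theta$ by discarding hyperedges. Hence the Mecke formula gives
$$\Ex\sum_vJ_v\le(sr\theta)^kJ_{\Sigma_k}(p,g)\le1/4.$$
The total loss in \eqref{eq:chain} is therefore at most
$\beta(1/4+\alpha\,\Ex Z^2)+\alpha\le\beta/2$. This proves \eqref{eq:g}.

Now let $f=g+w$ be centered, with $\|f\|_p=1$. Then
$J_{\mu'}(p,f)=J_{\mu'}(p,g)$. Also $J_\mu(p,w)=0$, so the upper bound
\eqref{eq:upper} gives $J_\nu(p,w)\le\alpha$. We use the inequality
$(y+z)^2\ge\sqrt s\,y^2-z^2/(1-\sqrt s)$, and then \eqref{eq:g} rescaled by
$\|g\|_p^2\le1$:
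$$J_\nu(p,f)\ge\sqrt s\,J_\nu(p,g)-\frac{\alpha}{1-\sqrt s}
\ge sJ_{\mu'}(p,f)-\frac\beta2-\frac\beta8.$$
This gives \eqref{eq:lower} at time $t+k$ and completes the induction.

For $t\ge K+k$, \eqref{eq:upper} and \eqref{eq:chain} now yield
$\nu_t\preceq_\alpha\mu\preceq\mu_t$ and
$\mu_t\preceq_\alpha\mu\preceq_{\gamma/4}\mu'\preceq_{\gamma/4}\nu_t$. Thus
$\|\nu_t-\mu_t\|\le\gamma$.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider the family (P) or (N), and let $\theta$ be regular, as all but
countably many parameters are. For every $\gamma>0$ there is $c>0$, depending
on $\gamma$, $\theta$ and the model, such that for all large $N$ population
dynamics satisfies
$$\Prob\big(\|\nu_t-\mu_t\|\le\gamma\ \text{ for all }t\le e^{cN}\big)
\ge1-e^{-cN}.$$
\end{theorem}

\begin{proof}
Take $\varepsilon$ from Theorem \ref{thm:stable}. Apply Theorem
\ref{thm:sample} at each step, conditionally on the past. If $c$ is small, a
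union bound shows that with probability at least $1-e^{-cN}$ the first $e^{cN}$
steps all have error at most $\varepsilon$. They are then the beginning of an
$\varepsilon$-orbit.
\end{proof}

For positive channels, sampling errors are enough to detect any failure of
regularity.

\begin{theorem}
\label{thm:converse}
Consider a pairwise model in the family (P) with all entries of $M$ positive.
If $\theta$ is not regular, there is $\gamma>0$ such that for every $c>0$,
$$\Prob\big(\|\nu_t-\mu_t\|\le\gamma\ \text{ for all }t\le e^{cN}\big)\to0
\qquad\text{as }N\to\infty.$$
\end{theorem}

\begin{proof}
Let $\mu=\mu_\infty(\theta)$, and let $\mu^-$ be the weak limit of
$\mu_\infty(\theta')$ as $\theta'\uparrow\theta$. Under these fixed points
$\ell$ has no zero coordinates, so $\mu^-\ne\mu$ by Theorem
\ref{thm:limits}(3). Let $m$ be the least entry of $M$, and take $c_0$ from
Claim \ref{cl:interior} for $\mu$. Choose $\gamma>0$ with
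$3\gamma<\min(c_0/2,\|\mu-\mu^-\|)$.

Let $s=1-\delta$ and $\rho_j=F_{s^2\theta}^j(\mu)$. Let $K$ be the first $j$
with $\|\rho_j-\mu\|>3\gamma$. We first show that $K=O(1/\delta)$. Since
$\mu=F_\theta(\mu)$, the distribution $\rho_{j+1}$ arises from $\rho_j$ by
discarding part of an observation. So it gives a smaller mean to every convex
function. The functions $\varphi_{p,g}$, with $p\in\cQ_m$ a probability vector
and $\|g\|_p=1$, have uniformly bounded second derivatives on the simplex.
Hence for some constant $C_1$,
$$J_{\rho_j}(p,g)-J_{\rho_{j+1}}(p,g)\le C_1\big(x(\rho_j)-x(\rho_{j+1})\big).$$
Suppose that $j+1<K$ and that the right side is at most $\delta c_0/2$. We have
$J_{\rho_j}(p,g)\ge c_0/2$ for such $(p,g)$ with $g\in V(\mu)^\perp$, and both
forms ignore the component $w$. So $E_s\rho_j\preceq\rho_{j+1}$ on $\cQ_m$.
Then
$$F_{s\theta}(\rho_{j+1})\succeq F_{s\theta}(E_s\rho_j)\succeq\rho_{j+1}.$$
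Iterating gives $\rho_{j+1}\preceq\mu_\infty(s\theta)\preceq\mu^-$, which
contradicts $\|\rho_{j+1}-\mu\|\le3\gamma$. Thus $x$ decreases by at least
$\delta c_0/(2C_1)$ at each step with $j+1<K$, and $K=O(1/\delta)$.

Choose $K_0$ with $L^K\|\mu_{K_0}-\mu\|\le\gamma/2$. Start from any population,
run $K_0$ ordinary steps, and then $K$ steps in which the degrees are Poisson
with mean $s^2\theta$. By Theorems \ref{thm:replace} and \ref{thm:sample}, for
large $N$ the final population satisfies $\nu\preceq_\gamma\rho_K$ with
probability at least $1/2$. Since $\rho_K\preceq\mu\preceq\mu_t$, on this event
$\|\nu-\mu_t\|>2\gamma$ for every $t$.

Only the laws of $KN$ degrees were changed. So the relative entropy of the
modified run with respect to the true one is $O(KN\delta^2)=O(\delta N)$. An
event that has probability at least $1/2$ under the modified law therefore has
true probability at least $\frac14e^{-C_2\delta N}$, with $C_2$ independent of
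$\delta$ and of the starting population. Choose $\delta$ with $C_2\delta<c$.
There are $\lfloor e^{cN}/(K_0+K)\rfloor$ consecutive attempts, and with
probability tending to one some attempt succeeds.
\end{proof}

We end this section with some remarks on the scope of these results.
\begin{enumerate}
\item Let $t_N\to\infty$ with $\log t_N=o(N)$. At every regular parameter,
$x(\nu_{t_N})\to x(\mu_\infty)$ in probability. This limit vanishes exactly
when non-reconstruction holds. So the algorithm identifies the threshold
without any further relation between the population size and the number of
iterations.

\item The time scale in Theorem \ref{thm:main} is optimal up to the value of
$c$. In a pairwise model of the family (P), all $N$ new roots are childless
with probability $e^{-\theta N}$. The population then equals $\delta_\one$
forever.

\item Theorem \ref{thm:stable} applies to every implementation whose steps stay
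in $\cP$ and have small error in norm. By \eqref{eq:relative}, this allows the
coordinates to be rounded with small relative error before the mean is
corrected.

\item We do not treat the variant that keeps a separate unweighted population
for each value of the root, as in \cite{MM06}. Its state need not correspond to
an element of $\cP$. Nor do we treat random Markov fields, such as uniformly
random $k$-SAT, that are not broadcast processes in the sense of Section
\ref{sec:recon}.
\end{enumerate}

\section{Application to the Potts model}
\label{sec:potts}

The $q$-state Potts model is the pairwise model with uniform $\pi$ and channel
$M_\lambda=\lambda I+(1-\lambda)\Pi$, where $-1/(q-1)\le\lambda\le1$. The left
endpoint gives proper colorings. On regular and Poisson trees the threshold has
recently been shown to equal the Kesten--Stigum bound for $q=3$, and for $q=4$
with $\lambda>0$ \cite{OA3, OA4}. For $q\ge5$ that bound is not sharp on
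regular trees \cite{Sly11}, and the available values are numerical \cite{MM06}.

Theorem \ref{thm:main} covers the Potts model and colorings on Poisson trees,
through the family (P). It covers the Potts model at positive temperature on
every Galton--Watson tree of finite mean degree, through the family (N). At
positive temperature the argument also gives an explicit bound with no
exceptional parameters. It says that the algorithm behaves like the exact
recursion at a slightly different temperature. Write
$x_t(\lambda)=x(\mu_t(\lambda))$.

\begin{theorem}
\label{thm:potts}
Let $0<s<1$, and suppose that all entries of $M_{\lambda/s}$ are at least
$m>0$. For $T\ge1$ and $0<\delta<1$ put
$$\varepsilon=Cq\sqrt{\frac{q^2+\log(T/\delta)}{N}},\qquad
\kappa=\frac{\varepsilon}{m(1-s)},$$
where $C$ is a large absolute constant. With probability at least $1-\delta$,
population dynamics for the Potts model with parameter $\lambda$ satisfies
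$$x_t(s\lambda)-\kappa\ \le\ x(\nu_t)\ \le\ x_t(\lambda/s)+2\kappa
\qquad\text{for all }t\le T.$$
\end{theorem}

\begin{proof}
Let $\rho_0=\iota$ and $\rho_{t+1}=F_\lambda(\nu_t)$. By Theorem
\ref{thm:sample} we may assume that $\|\nu_t-\rho_t\|\le\varepsilon$ for
$t\le T$. The entries of $M_\lambda$ are also at least $m$.

Let $\mu\in\cP$ be invariant under permutations of the colors. Let $p\in\cQ_m$
be a probability vector, let $f$ be centered, and put $u=pf$. Since
$\ell=q\eta$ and $p\cdot\ell\le q$,
$$J_\mu(p,f)\ge q\,\Ex_\mu(u\cdot\eta)^2=\frac{q}{q-1}\,x(\mu)\sum_au_a^2
\ge m\,x(\mu)\|f\|_p^2.$$
So if $x(\mu)\ge\kappa$, then $\varepsilon\|f\|_p^2\le(1-s)J_\mu(p,f)$ for
$p\in\cQ_m$ and centered $f$.

Suppose that $\mu_t(s\lambda)\preceq\rho_t$ and $x_t(s\lambda)\ge\kappa$. Then
$E_s\mu_t(s\lambda)\preceq\nu_t$ on $\cQ_m$. By \eqref{eq:slack} and Theorem
\ref{thm:replace}, $\mu_{t+1}(s\lambda)\preceq\rho_{t+1}$. Hence
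$x(\nu_t)\ge x_t(s\lambda)-\varepsilon$ as long as $x_t(s\lambda)\ge\kappa$.
After that the lower bound is trivial.

Suppose next that $\rho_t\preceq\mu_j(\lambda/s)$ and
$x_j(\lambda/s)\ge\kappa$. Then $E_s\nu_t\preceq\mu_j(\lambda/s)$ on $\cQ_m$,
and so
$$\rho_{t+1}\preceq F_{\lambda/s}(E_s\nu_t)\preceq\mu_{j+1}(\lambda/s).$$
Let $j_0\le\infty$ be the first index with $x_{j_0}(\lambda/s)<\kappa$. By
induction $\rho_t\preceq\mu_{\min(t,j_0)}(\lambda/s)$ for all $t\le T$. Indeed,
this is trivial if $j_0=0$, and otherwise we apply the last display with
$j=\min(t,j_0-1)$. Thus
$x(\nu_t)\le\max(x_t(\lambda/s),\kappa)+\varepsilon$, and
$\varepsilon\le\kappa$.
\end{proof}

The error terms do not depend on the degree distribution. Suppose, for example,
that the ferromagnetic transition at $\lambda_c<1$ is discontinuous, so that
$x(\mu_\infty(\lambda))\ge x^*>0$ for all $\lambda>\lambda_c$. Choose $s$ so
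that $\kappa=x^*/8$. If $s\lambda>\lambda_c$, then $x(\nu_t)>x^*/2$ for all
$t\le T$. If $\lambda/s<\lambda_c$, then $x(\nu_t)<x^*/2$ at all times $t\le T$
with $x_t(\lambda/s)<x^*/4$. So sampling displaces such a transition by at most
$O(\sqrt{\log(T/\delta)/N})$.

Finally we show that the correction of the mean cannot be omitted. The
instability responsible is the familiar ferromagnetic one. In the
{\em uncorrected} algorithm, $\nu_{t+1}$ is the empirical distribution of $N$
independent draws from the measure \eqref{eq:rec}, computed from $\nu_t$ and
scaled to have mass one.

\begin{theorem}
\label{thm:uncentered}
Let $q=2$, let the tree be $d$-ary, and let $1/d<\lambda<1$. Let $y_t$ be the
mean of $\eta_1-\eta_2$ in the uncorrected population; under $\mu_t$ this mean
is $0$. There are $\gamma,C>0$ such that, with probability tending to one,
$|y_t|>\gamma$ for some $t\le C\log N$.
\end{theorem}

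\begin{proof}
Applying \eqref{eq:rec} to linear functions gives
$y_{t+1}=h(y_t)+\Delta_{t+1}$, where $h(y)=\tanh(d\artanh(\lambda y))$. Given
the past, $\Delta_{t+1}$ is the average of $N$ independent centered variables
with range of length $2$. Fix $1<a<a'<d\lambda$, and $\gamma>0$ such that
$|h(y)|\ge a'|y|$ for $|y|\le\gamma$.

For fixed $K$, the first $K$ populations converge weakly, in probability, to
the exact distributions. By the central limit theorem $\sqrt N\,y_K$ converges
to a centered Gaussian. Its variance is at least $(d\lambda)^{2K-2}$ times the
variance of $\eta_1-\eta_2$ under $\mu_1$, which is positive. So for any $R$,
the event $\sqrt N|y_K|\ge R$ has probability close to one if $K$, and then
$N$, are large.

While $|y_t|\le\gamma$, Hoeffding's inequality shows that
$|y_{t+1}|\ge a|y_t|$ fails with conditional probability at most
$\exp(-N(a'-a)^2y_t^2/2)$. Starting from $\sqrt N|y_K|\ge R$, the probability
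that it fails before $|y_t|$ exceeds $\gamma$ is at most
$\sum_{j\ge0}\exp(-(a'-a)^2R^2a^{2j}/2)$. This is small for large $R$. If there
is no such failure, $|y_t|$ exceeds $\gamma$ within $O(\log N)$ steps.
\end{proof}

\end{document}
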